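# Which Adaptive Players Solve Dominance Solvable Games? Recency, Precision and the Need for Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive players move their payoff assessments towards observed payoffs and choose by a logit rule. We ask which schedules of updating weights and choice precisions make them converge almost surely to the solution of every dominance solvable game. When foregone payoffs receive full weight, we give a necessary and sufficient condition for arbitrary deterministic schedules. For monotone schedules, it requires that each player's weights have a divergent sum, that precisions diverge, and that each player's precision outgrow every other player's weight multiplied by the logarithm of time. When foregone payoffs are discounted by any amount, or ignored as in Boltzmann Q-learning, the answer changes. There is a single game, solvable in three rounds, that no common monotone schedule solves. Under every such schedule that would succeed with full information, the choice probability of an eliminated strategy converges to one with positive probability. Bounded differences between the players' schedules do not help, but differences that diverge arbitrarily slowly can. With five or more partially informed players, unbounded heterogeneity is therefore exactly what a successful monotone schedule requires.

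**Keywords:** adaptive learning; iterated dominance; Q-learning; foregone payoffs; recency; heterogeneous learning rates

**JEL classification:** C72; C73; D83

## 1 Introduction

Iterated elimination of strictly dominated strategies has two standard justifications. The first is deductive and relies on common knowledge of rationality. The second relies on experience: players abandon dominated strategies, their opponents notice, and further strategies are abandoned in turn. The second justification is only as broad as the class of learners for which it is valid.

Funai (2026) examines it in a model with three behavioural ingredients: the weight on new payoff information, the precision of logit choice, and the discount on foregone payoffs. He obtains almost sure convergence when foregone payoffs are undiscounted and the weights satisfy the usual stochastic approximation conditions. With discounted foregone payoffs and high precision, he obtains convergence only with positive probability. He stresses that heterogeneity among learners can upset convergence, and asks which conditions on noise and recency ensure it.

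In this paper, we look for conditions that are necessary as well as sufficient. Call a schedule of weights and precisions *universal* if it yields almost sure convergence in every dominance solvable game.

With undiscounted foregone payoffs, we characterise the universal schedules. The key condition links different players: one player's runs of mistakes must eventually be short compared with another player's memory. The characterisation also shows that players who can always carry out two rounds of elimination can carry out any number. It corrects Proposition 6 of Funai (2026).

With discounted foregone payoffs, we show that similar players cannot be made to succeed. However slowly or quickly their weights fall and their precisions rise, they fail in one fixed game. This covers stateless Boltzmann Q-learning with every common monotone schedule of step sizes and temperatures. The failure persists under any bounded degree of heterogeneity, and it can be avoided under any unbounded degree. For these learners, heterogeneity is a requirement for iterated dominance.

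Section 2 sets out the model and Section 3 states the main result. Sections 4 to 6 present its three components in stronger form. Section 7 discusses earlier work and Section 8 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Base game

In each period $n=0,1,\dots$, the same finite game $\mathcal G=(\mathcal I,S,\pi)$ is played by $I\ge2$ players. Payoffs are extended multilinearly to mixed strategies.

Let $S_i^0=S_i$. Obtain $S_i^{l+1}$ from $S_i^l$ by removing the strategies that are strictly dominated on $S^l_{-i}$ by a mixture over $S_i^l$, and let $S^\infty=\bigcap_lS^l$. The game is *dominance solvable* if $S^\infty=\{s^*\}$, in which case $s^*$ is a strict Nash equilibrium. Our positive results allow domination by mixed strategies. Our counterexamples use only domination by pure strategies.

### 2.2 Stochastic adaptive learning

Player $i$ holds an assessment $Q_{n,i,a}$ of each $a\in S_i$. Given the history $\mathcal F_n$, players choose independently, with probabilities

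$$x_{n,i,a}=\frac{\exp(\sigma_{n,i}Q_{n,i,a})}{\sum_{a'\in S_i}\exp(\sigma_{n,i}Q_{n,i,a'})}.\tag{1}$$

If $a_n$ is the realised profile, then

$$Q_{n+1,i,a}=Q_{n,i,a}+\lambda_{n,i}\gamma_{n,i,a}\big(\pi_i(a,a_{n,-i})-Q_{n,i,a}\big),\tag{2}$$

where $\gamma_{n,i,a}=1$ if $a=a_{n,i}$ and $\gamma_{n,i,a}=\gamma\in[0,1]$ otherwise.

The case $\gamma=1$ is weighted stochastic fictitious play. The case $0<\gamma<1$ is delta learning (Yechiam and Busemeyer, 2006). The case $\gamma=0$ is payoff-assessment learning with logit choice (Sarin and Vahid, 1999; Cominetti et al., 2010), that is, stateless Boltzmann Q-learning without a continuation value.

A player makes a *$\delta$-mistake* if she chooses a strategy whose assessment is more than $\delta$ below her highest one. By (1), this has conditional probability at most $(|S_i|-1)e^{-\delta\sigma_{n,i}}$.

### 2.3 Schedules

A *schedule* consists of deterministic weights $\lambda_{n,i}\in[0,1]$ and precisions $\sigma_{n,i}>0$. Given $\gamma$, it *solves* a dominance solvable game if $x_n\to s^*$ almost surely from every initial profile $Q_0$. It is *universal* if it solves every dominance solvable game with $I$ players.

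A schedule is *monotone* if each player's weights are positive and nonincreasing and her precisions are nondecreasing. Its *heterogeneity* in period $n$ is

$$\mathcal H_n=\max_{i,j}\max\Big\{\frac{\lambda_{n,i}}{\lambda_{n,j}},\frac{\sigma_{n,i}}{\sigma_{n,j}}\Big\}.$$

Identical learners have $\mathcal H_n=1$.

## 3 The main result

**Proposition 1.**

**(a)** *Let $\gamma=1$. A monotone schedule is universal if and only if, for all $i\ne j$,*

$$\sum_n\lambda_{n,i}=\infty,\qquad\sigma_{n,i}\to\infty,\qquad\frac{\lambda_{n,i}\log n}{\sigma_{n,j}}\to0.\tag{3}$$

**(b)** *Let $\gamma<1$ and $I\ge5$, and let $K_n\ge1$ be nondecreasing. A universal monotone schedule with $\mathcal H_n\le K_n$ for all $n$ exists if and only if $K_n\to\infty$.*

*Proof.* Part (a) is proved in Appendix A. In part (b), necessity follows from Proposition 3, after adding players who have a dominant strategy and affect nobody. Sufficiency is Proposition 4. □

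The intuition for (a) is as follows. By period $n$, player $j$ has produced runs of mistakes of length of order $\log n/\sigma_{n,j}$. Player $i$ remembers about $1/\lambda_{n,i}$ periods. She can come to rely on $j$'s rationality only if the first length is negligible relative to the second.

Part (b) reflects a different force. When $\gamma<1$ and a player's payoffs fall, the assessment of her chosen strategy falls faster than the others. It meets the stale assessments of dominated strategies, which she then plays for a while without making any mistake. This episode can turn an opponent against her own surviving strategy. The opponent's retreat can in turn raise payoffs again and prepare the next fall. The cycle requires players to react at comparable speeds, and sufficient heterogeneity can break it.

## 4 Almost sure convergence with undiscounted foregone payoffs

Monotonicity is not needed when $\gamma=1$. Suppose that $\sum_n\lambda_{n,i}=\infty$. Cut time into consecutive blocks $J_1^i,J_2^i,\dots$, ending each block as soon as player $i$'s weights in it sum to at least 1. Call a set $E$ of periods *negligible for $i$* if

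$$\sum_{n\in E\cap J_k^i}\lambda_{n,i}\to0\qquad\text{as }k\to\infty.$$

**Proposition 2.** *Let $\gamma=1$. For an arbitrary schedule, the following are equivalent.*

1. *In every game and from every $Q_0$, the choice probabilities of all strategies outside $S^\infty$ converge to zero almost surely.*
2. *The schedule is universal.*
3. *The schedule solves every game that has two strategies per player and is solvable in two rounds.*
4. *For each $i$, $\sum_n\lambda_{n,i}=\infty$ and $\sigma_{n,i}\to\infty$. For each $i\ne j$, there is a set $E$, negligible for $i$, such that*

$$\sum_{n\notin E}\exp\Big(-c\,\frac{\sigma_{n,j}}{\lambda_{n,i}}\Big)<\infty\quad\text{for every }c>0.\tag{4}$$

*Terms with $\lambda_{n,i}=0$ count as zero. If (4) is dropped from statement 4, statement 1 still holds with convergence in probability.*

*Proof.* See Appendix A. □

Square-summable weights satisfy (4) whenever precisions diverge. Thus, for deterministic weights, Proposition 2 contains Proposition 4 of Funai (2026).

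**Remark.** Proposition 6 of Funai (2026) asserts almost sure convergence for constant weights and any diverging precisions. This is not correct as stated. Take $\lambda=1/2$ and $\sigma_n=\log(n+2)$. Player 1 earns 1 from $s$ and 0 from $t$. Player 2 earns 0 from $t$, while her strategy $s$ earns 1 against $s$ and $-2$ against $t$. Start both players at assessments $(1,0)$.

Player 1 then chooses $t$ independently with probability $1/(n+3)$, and hence infinitely often. After each such choice, player 2 assesses $s$ at $-1/2$ or less, so her choice probabilities do not converge to $s$. By Propositions 1 and 2, the assertion holds in probability. For nondecreasing precisions, it holds almost surely in all dominance solvable games exactly when $\sigma_{n,i}/\log n\to\infty$ for each $i$.

## 5 Convergence to an eliminated strategy under bounded heterogeneity

For a monotone schedule, write $\lambda_n=\max_i\lambda_{n,i}$ and $\sigma_n=\min_i\sigma_{n,i}$.

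**Proposition 3.** *Let $\gamma\in[0,1)$ and $K\ge1$. There are a constant $c_0>0$, a game $\mathcal G$ with at most five players that is solvable in three rounds, and a $2\times2$ game $\mathcal T$ that is solvable in two rounds, with the following property. Take any monotone schedule with $\mathcal H_n\le K$ for all $n$.*

**(a)** *Suppose that*

$$\sum_n\lambda_n=\infty,\qquad\sigma_n\to\infty,\qquad\sum_ne^{-c_0\sigma_n/\lambda_n}<\infty.\tag{5}$$

*Then in $\mathcal G$, from every $Q_0$, the choice probability of an eliminated strategy converges to one with positive probability.*

**(b)** *If (5) fails, the schedule does not solve $\mathcal T$.*

*Proof.* See Appendix B. □

Let separate players play $\mathcal G$ and $\mathcal T$ side by side. The result is one dominance solvable game that no monotone schedule with $\mathcal H_n\le K$ solves, even a schedule chosen with knowledge of the game.

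Under bounded heterogeneity, (3) implies (5). Hence every such schedule that is universal at $\gamma=1$ suffers the strong failure in (a) at each $\gamma<1$.

The difficulty is that behaviour near a tie between assessments depends on the schedule. It is smooth when $\lambda_n\sigma_n$ is small and nearly deterministic when $\lambda_n\sigma_n$ is large. With slowly falling weights, even very unlikely patterns of correlated choices recur. We therefore construct cycles that survive *every* way of resolving near-ties.

## 6 Almost sure convergence under unbounded heterogeneity

Call a schedule *staggered* if time can be divided into consecutive finite intervals $J_1,J_2,\dots$, owned by the players in cyclic order, so that:

- **(S1)** each precision is constant on each interval and diverges, and each player's weights are square-summable;
- **(S2)** for the owner $i$ of $J_k$, $\sum_{n\in J_k}\lambda_{n,i}e^{-c\sigma_{n,i}}\to\infty$ as $k\to\infty$, for every $c>0$;
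- **(S3)** for every other player $j$, $\sum_{n\in J_k}\lambda_{n,j}\sigma_{n,j}\to0$ as $k\to\infty$.

**Proposition 4.** *A staggered schedule is universal for every $\gamma\in[0,1]$. For each nondecreasing sequence $K_n\ge1$ with $K_n\to\infty$, there is a monotone staggered schedule with common precisions and $\mathcal H_n\le K_n$.*

*Proof.* See Appendix C. □

In this schedule everyone updates in every period, but the identity of the fastest learner keeps changing. A disappointed player still tries dominated strategies. She finishes doing so before the others can react.

## 7 Brief literature review

The induction over rounds of elimination goes back to Milgrom and Roberts (1991). Beggs (2005) carries it out for cumulative reinforcement learning, and Funai (2026) for the present model. The sufficiency half of Proposition 2 uses the same induction. Its new content is the exact condition under which mistakes cannot interrupt it. Condition (4) resembles the step-size condition $\sum_ne^{-c/\lambda_n}<\infty$ of stochastic approximation (Benaïm, 1999) and the cooling conditions of simulated annealing (Hajek, 1988).

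For partial information, Cominetti et al. (2010) and Funai (2019) prove global convergence at low precision. Funai (2025, 2026) proves convergence with positive probability at high precision. Other algorithms avoid stale assessments by dividing updates by choice probabilities (Leslie and Collins, 2005; Wu et al., 2022). Nisan and Zerah (2026) identify a class of algorithms that eliminate iteratively dominated strategies, and relate this property to the absence of collusion.

The closest precedent for Proposition 3 is Banchio and Mantegazza (2023). They show that unequal updating speeds across strategies can sustain dominated play in a fluid limit of $\varepsilon$-greedy Q-learning. Goll et al. (2025) find oscillations in a deterministic model of Boltzmann Q-learning with a continuation value. These examples hold the exploration parameter fixed. Proposition 3 concerns the stochastic process itself and rules out all monotone schedules of bounded heterogeneity at once. For $\gamma=0$, it also uses the hot stove effect of Denrell and March (2001).

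Letting one player learn while the others hold still is a familiar device. Compare the alternating learning of Su et al. (2022) and the exploration phases of Arslan and Yüksel (2017). Proposition 4 reproduces this device with monotone weights alone, which shows that the bound on heterogeneity in Proposition 3 cannot be relaxed.

## 8 Conclusion and discussion

Whether learning can replace iterated reasoning depends on how players treat foregone payoffs. At full weight, it depends only on the relation between recency and precision given in Proposition 2. With any discount, monotone learners of comparable speed and precision cannot be relied on, while suitably heterogeneous learners can.

Three questions remain open. First, our games use four players when $\gamma>0$ and five when $\gamma=0$, and we have not determined the smallest possible numbers. Second, for $\gamma<1$ we find how much heterogeneity is needed, but we do not describe all universal schedules. Third, we do not treat schedules that depend on realised play.

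## Appendix A Proofs of Propositions 2 and 1(a)

In Proposition 2, the implications $1\Rightarrow2\Rightarrow3$ are immediate. For a pair $i\ne j$, write $J_k=J_k^i$ and $\rho_n=\sigma_{n,j}/\lambda_{n,i}\in(0,\infty]$. In this appendix, the *mass* of a set of periods is the sum of $\lambda_{n,i}$ over it. Each block has mass in $[1,2)$.

### A.1 Sufficiency

**Lemma 1.** *Under statement 4, for each $\delta>0$, the set of periods in which $j$ makes a $\delta$-mistake is almost surely negligible for $i$.*

*Proof.* Let $r_k=\min\{\rho_n:n\in J_k\setminus E\}$, which is finite for large $k$, and let $\theta=\delta r_k/2$. Let $A_n$ be the event of a mistake. For $n\in J_k\setminus E$ we have $\theta\lambda_{n,i}\le\delta\sigma_{n,j}/2$. Since $e^y-1\le ye^y$,

$$\mathbb E\big[e^{\theta\lambda_{n,i}\mathbb 1_{A_n}}\mid\mathcal F_n\big]\le\exp\big(\theta\lambda_{n,i}|S_j|e^{-\delta\sigma_{n,j}/2}\big).$$

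Fix $\varepsilon>0$. Iterating this bound and applying Markov's inequality, the mistakes in $J_k\setminus E$ have mass at least $\varepsilon$ with probability at most $e^{-\theta\varepsilon/2}=e^{-\delta\varepsilon r_k/4}$, for large $k$. These probabilities are summable by (4). The Borel–Cantelli lemma and the negligibility of $E$ give the claim. □

We prove by induction on $l$ that, for some $\delta_l>0$, every strategy outside $S^l$ is eventually assessed more than $\delta_l$ below its owner's highest assessment, almost surely. This is vacuous for $l=0$.

Let a mixture $y$ dominate $t\in S_i^l$ on $S^l_{-i}$ with margin $d>0$, and put $Y_n=(d-y\cdot Q_{n,i}+Q_{n,i,t})^+$. Since $\gamma=1$, there is a constant $C$ with

$$Y_{n+1}\le(1-\lambda_{n,i})Y_n+C\lambda_{n,i}\mathbb 1\{a_{n,-i}\notin S^l_{-i}\}.\tag{6}$$

By the induction hypothesis and Lemma 1, the last terms sum to $o(1)$ over each block. The product of the factors $1-\lambda_{n,i}$ over a block is at most $e^{-1}$. Hence $Y_n\to0$, which completes the induction. Since precisions diverge, statement 1 follows.

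For convergence in probability, suppose inductively that $\mathbb P(a_n\notin S^l)\to0$. Taking expectations in (6) gives $\mathbb EY_n\to0$, and hence $\mathbb Ex_{n,i,t}\to0$. This argument does not use (4).

### A.2 Necessity

For $c>0$ and $\varepsilon\in(0,1]$, define the game $\mathcal T_{ij}(c,\varepsilon)$ as follows. Player $j$ earns $c$ from $s$ and 0 from $t$. Player $i$ earns 0 from $t$. Her strategy $s$ earns $\varepsilon/4$ if $j$ plays $s$, and $-1$ otherwise. Any other player earns 1 from $s$ and 0 from $t$. The game is solvable in two rounds.

Let $r_k(\varepsilon)$ be the smallest $r$ such that $\{n\in J_k:\rho_n\le r\}$ has mass at least $\varepsilon$.

**Lemma 2.** *Let $\gamma\in[0,1]$. If a schedule solves $\mathcal T_{ij}(c,\varepsilon)$, then*

$$\sum_n\lambda_{n,i}=\infty,\qquad\sigma_{n,j}\to\infty,\qquad\sum_ke^{-4cr_k(\varepsilon)}<\infty.$$

*If the schedule is monotone, then also $\sum_ne^{-5c\rho_n}<\infty$.*

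*Proof.* Start all strategies with constant payoffs at their true values, where their assessments remain. Write $q_n=Q_{n,i,s}$. Player $j$ chooses $t$ with probability $1/(1+e^{c\sigma_{n,j}})$, so $\sigma_{n,j}\to\infty$.

Suppose that $\sum_{n\ge N}\lambda_{n,i}\le1/2$ for some $N$, and take $q_0=-1$. With positive probability, $j$ plays $t$ in all periods before $N$. Then $q_n\le\varepsilon/8-1/2<0$ forever, a contradiction.

Now take $q_0=\varepsilon/4$, and let $D_k=\{n\in J_k:\rho_n\le r_k(\varepsilon)\}$. Then $\sum_{n\in D_k}\sigma_{n,j}\le2r_k(\varepsilon)$. Let $F_k$ be the event that, in every period of $D_k$, player $j$ chooses $t$ and player $i$ chooses $s$ if $q_n\ge0$.

In a late period, this requirement has conditional probability at least $\frac14e^{-c\sigma_{n,j}}\ge e^{-2c\sigma_{n,j}}$. Thus $F_k$ has probability at least $e^{-4cr_k(\varepsilon)}$ given the earlier blocks. If these bounds are not summable, $F_k$ occurs infinitely often almost surely, by the conditional Borel–Cantelli lemma.

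On $F_k$, the assessment $q_n$ is negative at some point of the block or at its end. Otherwise it would stay in $[0,\varepsilon/4]$, while the periods in $D_k$ lowered it by at least $\varepsilon$ and the other periods raised it by at most $\varepsilon/2$. Hence $x_{n,i,t}>1/2$ infinitely often, a contradiction.

Finally, once $c\sigma_{n,j}\ge1$,

$$e^{-c\rho_n}\le e^{-1/\lambda_{n,i}}\le\lambda_{n,i}.\tag{7}$$

For a monotone schedule, $\rho_n\ge r_k(\varepsilon)$ on $J_{k+1}$. So $\sum_{n\in J_{k+1}}e^{-5c\rho_n}\le2e^{-4cr_k(\varepsilon)}$ for large $k$. □

Assume statement 3. By Lemma 2, we can choose $k_1<k_2<\cdots$ with

$$\sum_{k\ge k_l}e^{-r_k(1/l)/l}\le2^{-l}.$$

Put $\varepsilon_k=1/l$ for $k_l\le k<k_{l+1}$. Then $\sum_ke^{-cr_k(\varepsilon_k)}<\infty$ for every $c>0$.

Let $E$ consist of the periods $n\in J_k$, $k\ge k_1$, with $\rho_n<r_k(\varepsilon_k)$. Its mass in $J_k$ is less than $\varepsilon_k$, so it is negligible. By (7), $\sum_{n\in J_k\setminus E}e^{-2c\rho_n}\le2e^{-cr_k(\varepsilon_k)}$ for large $k$. This proves (4), and so Proposition 2.

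For Proposition 1(a), condition (3) implies (4) with $E=\emptyset$. Conversely, Lemma 2 shows that a universal monotone schedule has $\sum_ne^{-c\rho_n}<\infty$ for all $c>0$. The terms are nonincreasing, so $ne^{-c\rho_n}\to0$ for all $c>0$. Hence $\log n/\rho_n\to0$. □

## Appendix B Proof of Proposition 3

Throughout this appendix, $\lambda_n/K\le\lambda_{n,i}\le\lambda_n$ and $\sigma_n\le\sigma_{n,i}\le K\sigma_n$. The *mass* of a set $J$ of periods is now $|J|=\sum_{n\in J}\lambda_n$. Elapsed *time* means the mass of the periods that have passed.

Once $c_0$ is fixed, part (b) follows from Lemma 2 with $\mathcal T=\mathcal T_{ij}(c_0/(5K^2),1)$, since $\sigma_{n,j}/\lambda_{n,i}\le K^2\sigma_n/\lambda_n$. It remains to prove part (a).

### B.1 A comparison lemma

We identify a sequence of events with the random set of periods in which they occur.

**Lemma 3.** *Let $g,\delta\in(0,1]$, and let $\sigma_N$ exceed a threshold that depends only on $g$ and $\delta$. Suppose that, after a given history up to period $N$, the events $A_n,A_n'\in\mathcal F_{n+1}$ satisfy*

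$$\mathbb P(A_n\mid\mathcal F_n)\le10e^{-g\sigma_n}\,\mathbb P(A'_n\mid\mathcal F_n).$$

*Then, with conditional probability at least $1-\sum_{m\ge N}e^{-g\delta\sigma_m/(2\lambda_m)}$,*

$$|A\cap J|\le\delta|A'\cap J|+\delta\quad\text{for every finite interval }J\subset[N,\infty).\tag{8}$$

*Proof.* Fix $m\ge N$ and put $\theta=g\sigma_m/(2\lambda_m)$. For $n\ge m$, monotonicity gives $y:=\theta\lambda_n\le g\sigma_n/2$. Write $p$ and $p'$ for the two conditional probabilities. Then

$$\mathbb E\big[e^{y(\mathbb 1_{A_n}-\delta\mathbb 1_{A'_n})}\mid\mathcal F_n\big]\le1+p(e^y-1)-(p'-p)(1-e^{-\delta y}).$$

By concavity, $e^y-1\le e^y(1-e^{-\delta y})/\delta$. So the right side is at most 1 if $p(e^y/\delta+1)\le p'$, which holds when $\sigma_N$ is large.

The product of these exponentials from period $m$ onwards is therefore a nonnegative supermartingale. It ever exceeds $e^{\theta\delta}$ with probability at most $e^{-\theta\delta}$. Summing over $m$ proves the lemma. □

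### B.2 The case $0<\gamma<1$

There are four players, each with strategies $s$ and $t$.

| Player | Payoff of $s$ | Payoff of $t$ |
|---|---|---|
| 1 | $\mathbb 1\{3\text{ plays }t\}$ | $\mathbb 1\{3\text{ plays }t\}-d$ |
| 2 | $1$ if 1 plays $s$, and $-M$ otherwise | $0$ |
| 3 | $0$ | $-1$ if 2 plays $s$, and $b$ otherwise |
| 4 | $b'$ if 2 plays $s$, and $-1$ otherwise | $0$ |

Strategy $t$ is eliminated first for player 1, then for player 2, and then for players 3 and 4.

Put $\alpha=\gamma/K$ and $\bar\alpha=-\log(1-\gamma)$. An update multiplies the distance between an assessment and its current payoff by at most $e^{-\alpha\lambda_n}$. For an unchosen strategy, the factor is at least $1-\gamma\lambda_n\ge e^{-\bar\alpha\lambda_n}$. Define, in order,

$$\begin{gathered}
T_1=1+\frac{2K}{1-\gamma},\quad d=\tfrac16e^{-\bar\alpha(T_1+1)},\quad T_2=T_1+3,\quad h=\tfrac12(1-e^{-\alpha d/4}),\quad b=\tfrac12he^{-\bar\alpha T_2},\\
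T_3=1+\frac1\alpha\log\frac{320}{bd},\quad H=3e^{\bar\alpha(T_3+1)},\quad M=H+\frac{5(1+H)(T_2+1)}{\alpha d},\\
T_0=2+\frac1\alpha\log(12M+24),\quad T=T_0+T_2+T_3+1,\quad b'=\tfrac14e^{-\bar\alpha T}.
\end{gathered}$$

Write $p=Q_{1,s}$, $q=Q_{1,t}$, $v=Q_{2,s}$, $r=Q_{3,t}$ and $z=Q_{4,s}$. The other three strategies always pay 0. Let $\mathcal A$ be the set on which

$$|p-1|,\,|q-1+d|\le\tfrac d{10},\qquad-M-1\le v\le-1,\qquad\tfrac b2\le r\le2b,\qquad-2\le z\le-\tfrac12.$$

**Lemma 4.** *The following holds for small $\delta_0>0$. Start in $\mathcal A$, with the other three assessments equal to 0, and follow any sequence of profiles of mass at least $T+1$ that contains no $\delta_0$-mistakes. Then, after a time between 1 and $T$,*

$$|p-1|,\,|q-1+d|\le\tfrac d{20},\qquad v\le-2,\qquad\tfrac{3b}4\le r\le b,\qquad z\le-\tfrac34.\tag{9}$$

*Until then, $z\le-b'$.*

*Proof.* As long as player 4 plays $t$, we have $b'-z\ge\frac12e^{-\bar\alpha T}=2b'$ up to time $T$. So $z\le-b'$ and she keeps playing $t$. Let $n_1$ be the first period, if any, in which player 1 plays $t$.

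*Step 1: players 2 and 3 switch to $s$.* Before $n_1$, the assessment $v$ increases. Player 2 plays $t$ when $v<-\delta_0$ and $s$ when $v>\delta_0$. A period that starts with $|v|\le\delta_0$ raises $v$ by at least $\alpha\lambda_n/2$. Such periods, apart from the last one, therefore have mass at most $4\delta_0/\alpha$.

Thus there is a switching period from which player 2 plays $s$ until $n_1$, and before which she plays $t$ except on a set of mass $O(\delta_0)$. Up to this switch, $r\ge b/2-O(\delta_0)>\delta_0$. After it, $r$ decreases towards $-1$. The same argument then gives a switching period $n'$ for player 3.

Up to $n'$, the pair $(p,q)$ stays within $d/10+O(\delta_0)\le d/8$ of $(1,1-d)$. Hence $p-q\ge3d/4$, and $n_1>n'$. Since $v$ reaches $1/2$, and then $r$ reaches $-1/2$, within total time $T_0$, period $n'$ occurs within time $T_0$. At $n'$ we have $r\le\delta_0$.

*Step 2: player 3 stays at $s$.* From $n'$, player 1's payoffs are $(0,-d)$. A period lowers $p-q$ by at most $2\lambda_n$, so at least time $d/4$ passes before $n_1$. Hence, at $n_1$,

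$$r\le-1+(1+\delta_0)e^{-\alpha d/4}\le-h.$$

For a further time $T_2$, while player 3 plays $s$, we have $b-r\ge he^{-\bar\alpha T_2}=2b$. So she plays $s$ in every period that starts within time $T_2$ of $n'$.

*Step 3: player 1 must play $t$.* Let $J$ be the shortest interval from $n'$ with mass at least $T_1$. Put $P=\prod_{n\in J}(1-\gamma\lambda_{n,1})$, so that $P\ge6d$.

Suppose that player 1's plays of $t$ in $J$ have mass at most $1/4$. Using $1-\lambda\le(1-\gamma\lambda)e^{-(1-\gamma)\lambda}$, at the end of $J$ we have

$$q+d\ge0.9\cdot\tfrac34P\ge\tfrac23P,\qquad p\le1.1\,Pe^{-(1-\gamma)(T_1-1/4)/K}\le\tfrac13P.$$

Thus $q-p\ge d$. A period lowers $q-p$ by at most $2\lambda_n$, so she now plays $t$ for time at least $d/4$. In either case, there is an interval $J'$ starting at $n'$, of mass at most $T_2$, in which her plays of $t$ have mass at least $d/4$.

*Step 4: the initial situation returns.* Suppose that $v>-H$ throughout $J'$ and at its end. Then the change in $v$ over $J'$ is at most

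$$(1+H)T_2-\alpha(M-H)d/4<-(1+H).$$

This is impossible because $v\le1$. So $v\le-H$ at some such period.

For a further time $T_3+1$ we then have $1-v\ge He^{-\bar\alpha(T_3+1)}=3$, and player 2 plays $t$. After time $\alpha^{-1}\log(8/b)$ of this stretch, $r\in[3b/4,b]$ and $z\le-3/4$, so player 3 plays $t$. After an additional time $\alpha^{-1}\log(40/d)$, the pair $(p,q)$ is within $d/20$ of $(1,1-d)$. This gives (9). □

Take $\delta>0$ small and put $c_0=\delta^2/2$. Every finite sequence of profiles has positive probability. Condition on $(t,t,t,t)$ being played up to a large period $N$. Then $Q_N\in\mathcal A$, and the three remaining assessments stay within $\delta$ of 0 forever.

Apply Lemma 3 with $g=\delta$, where $A_n$ is the event that someone makes a $\delta$-mistake and $A'_n$ is the sure event. For large $N$, with positive probability, mistakes have mass at most $\delta|J|+\delta$ in every later interval $J$.

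On this event, take an interval of mass in $[T+2,T+3]$ that starts in $\mathcal A$. Delete the periods containing mistakes and set the three remaining assessments to 0. Updates along a given sequence of profiles are nonexpansive. So every assessment changes by at most $C\delta$, where $C$ depends only on $\gamma$ and $K$.

For small $\delta$, the shortened sequence has no $\delta_0$-mistakes, and Lemma 4 applies. By the margins in (9), the true assessments return to $\mathcal A$; the lower bounds on $v$ and $z$ hold by convexity. Meanwhile, player 4 assesses $t$ at least $b'/2$ above $s$. Repeating the argument gives $x_{n,4,t}\to1$. □

### B.3 The case $\gamma=0$

The players are $B_1,B_2,V_1,V_2$ and $Z$. For $j\in\{1,2\}$, write $j'=3-j$.

| Player | Strategies | Payoff vector |
|---|---|---|
| $B_j$ | $(s,t,u)$ | $(0,-1,-2)$ if $V_j$ plays $s$; $(3,2,1)$ if $V_j$ plays $t$ |
| $V_j$ | $(s,t)$ | $(1,0)$, $(-L,-L)$ or $(-M,M)$, as $B_{j'}$ plays $s$, $t$ or $u$ |
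| $Z$ | $(s,t)$ | $(1,0)$ if $V_1$ and $V_2$ both play $s$; $(-1,0)$ otherwise |

The actual payoffs of $B_1$, $B_2$ and $Z$ are those listed multiplied by $\eta=1/(56K)$. We measure their assessments and mistakes in the listed units. All strategies other than $s$ are eliminated, first for the $B_j$, then for the $V_j$, and then for $Z$. Put

$$\kappa=\frac1{15K^2},\quad L=2+\frac{17}\kappa,\quad M=L+\frac{2L(L+1)+L+2}\kappa,\quad\beta=\frac1{100},\quad\zeta=\frac\beta{K(M+1)}.$$

We work in the invariant box where the assessments of the $V_j$ lie in $[-M-1,M+1]$ and all others lie in $[-3,4]$. Distances are in the maximum norm. Constants $C$ depend only on $K$. We choose $\delta>0$ small at the end and put $c_0=\eta\delta^2/2$. A "mistake" means a $\delta$-mistake.

Let $\bar a^j$ be the profile in which $V_j$ and $Z$ play $t$ and the others play $s$. Write $\bar\pi_{i,a}=\pi_i(a,\bar a^j_{-i})$. Define two compact subsets of the box:

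| Player | $\mathcal A_j$ | $\mathcal C_j$ |
|---|---|---|
| $B_j$ | $\lvert Q_s-3\rvert\le\zeta$ and $Q_t,Q_u\le2+\zeta$ | within $0.1$ of $(3,2,1)$ |
| $B_{j'}$ | $\lvert Q_s\rvert\le\zeta$ and $Q_t,Q_u\le\zeta$ | within $0.1$ of $(0,-1,-2)$ |
| $V_j$ | $Q_s\le-1$ and $\lvert Q_t\rvert\le\zeta$ | $\beta/(2K)\le Q_s\le1$ and $\lvert Q_t\rvert\le\zeta/4$ |
| $V_{j'}$ | within $\zeta$ of $(1,0)$ | within $0.1$ of $(1,0)$ |
| $Z$ | within $0.2$ of $(-1,0)$ | within $0.1$ of $(-1,0)$ |

We show that the process follows the cycle $\mathcal A_j\to\mathcal C_j\to\mathcal A_{j'}$, unless it remains forever in the first stage. In the first stage, $V_j$ slowly rediscovers $s$. In the second, her return disappoints $B_j$, whose reaction turns $V_{j'}$ against $s$.

**Entering the cycle.** First let $V_1$ play $s$ against $B_2$'s strategy $t$ for a long time. Next play each unilateral deviation from $\bar a^1$, other than that of $V_1$, for a long time. Finally play $\bar a^1$ up to an arbitrarily large period $N$. This history has positive probability. It leaves $Q_{V_1,s}$ near $-L$ and all other assessments within $\zeta$ of $\bar\pi$. In particular, $Q_N\in\mathcal A_1$.

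Suppose first that $\lim_n\lambda_n\ge\delta$. Then (5) gives $\sum_ne^{-\eta\sigma_n/2}<\infty$. As long as $\bar a^1$ continues to be played, a departure has probability at most $10e^{-\eta\sigma_n/2}$. So $\bar a^1$ is played forever with positive probability, and then $x_{n,Z,t}\to1$.

From now on, let $\lambda_n\le\delta$ for $n\ge N$. Apply Lemma 3 with $g=\eta\delta$ to the following finitely many pairs of events.

- **(E1)** $A_n$: someone makes a mistake. $A'_n$: the sure event.
- **(E2)** For each $i$ and $a$. $A_n$: $i$ plays $a$ and another player makes a mistake. $A'_n$: $i$ plays $a$.
- **(E3)** For each $i\in\{B_1,B_2,Z\}$ and $a$. $A_n$: $V_1$ or $V_2$ plays a strategy at least $1/4$ below her highest assessment. $A'_n$: $i$ plays $a$.

The hypothesis of the lemma holds for (E1) by (1), and for (E2) by independence. For (E3), the two probabilities are at most $2e^{-\sigma_n/4}$ and at least $\frac13e^{-\sigma_n/8}$, respectively. For large $N$, inequality (8) therefore holds for all these pairs with positive probability. We work on that event.

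**Lemma 5.** *Let $Q_{n_0}\in\mathcal A_j$, with $n_0\ge N$. There is $n_1\in(n_0,\infty]$ such that $Z$'s assessments remain within $0.3$ of $(-1,0)$ up to $n_1$, and $Q_{n_1}\in\mathcal C_j$ if $n_1<\infty$.*

*Proof.* Call a departure from $\bar a^j$ *deliberate* if it is not a mistake. Consider an interval $[m,n)$. Let $\mu$ be the mass of the periods in which $i$ plays $a$. Let $X$ be the mass of the periods with a deliberate departure by an opponent who affects $i$'s payoff. Expanding (2) gives

$$Q_{n,i,a}-\bar\pi_{i,a}=P\,(Q_{m,i,a}-\bar\pi_{i,a})+R,\qquad0\le P\le e^{-\mu/K},\qquad|R|\le C\delta+\Delta_iX.\tag{10}$$

Here $\Delta_i=M+1$ for $V_1$ and $V_2$, and $\Delta_i=3$ for the other players.

To obtain the term $C\delta$, group the periods by the integer part $k$ of the mass of later plays of $a$ in $[m,n)$. Each group is an interval in which plays of $a$ have mass at most 2. By (E2), those that coincide with an opponent's mistake have mass at most $3\delta$. Their contribution is discounted by a factor of at most $e^{-k/K}$, and summing over $k$ gives $C\delta$.

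Let $n_1$ be the first period by which $V_j$'s deliberate plays of $s$ since $n_0$ have mass at least $\beta$. Up to $n_1$, this mass is at most $\beta+\delta$. We apply (10) to the players in turn, up to $n_1$.

1. Player $B_j$ has $Q_s\ge2.9$. Also $Q_t,Q_u\le2+\zeta$, since these strategies pay at most 2. So she makes no deliberate departure.
2. Hence $V_{j'}$ stays within $\zeta+C\delta$ of $(1,0)$ and makes no deliberate departure. It follows that $Z$ stays within $0.3$ of $(-1,0)$.
3. Player $B_{j'}$ has $Q_s\ge-\zeta$. For $a\in\{t,u\}$, (10) gives $Q_a\le\zeta-(1-e^{-\mu/K})+C\delta$. So playing $a$ is a mistake once $\mu\ge4K\zeta$. Her deliberate departures therefore have total mass at most $10K\zeta$.
4. Hence $V_j$ has $|Q_t|\le\zeta+C\delta+10K(M+1)\zeta\le1/4$.

Suppose that $n_1<\infty$. Strategy $s$ pays $V_j$ at most 1. After she has played it with mass $\mu$, we thus have $1-Q_s\ge2(1-\mu)$. While $\mu\le1/4$, her assessment of $s$ is at least $1/4$ below that of $t$.

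Consequently, her first deliberate play of $s$ is preceded by two intervals $[n_0,n')$ and $[n',n'')$, in each of which her plays of $s$ have mass in $[0.1,0.1+\delta]$ and are counted in (E3). In each of these intervals, every strategy of $B_1$, $B_2$ and $Z$ is therefore played with mass at least $1/(10\delta)-1$. By (10), these three players satisfy the conditions of $\mathcal C_j$ at $n_1$. So does $V_{j'}$, by item 2.

After $n'$, player $B_{j'}$ makes no deliberate departure. In $[n',n'')$, player $V_j$ plays $t$ with mass at least $1/(10\delta)-2$. Hence $|Q_{V_j,t}|\le C\delta$ from $n''$ to $n_1$. At her first deliberate play of $s$, we then have $Q_{V_j,s}\ge-C\delta$. Applying (10) from that period,

$$1\ge Q_{n_1,V_j,s}\ge1-(1+C\delta)e^{-\beta/K}-C\delta\ge\frac\beta{2K}.\qquad\square$$

For the second stage, we pass to continuous time. An *ideal path* is a Lipschitz function $Q(\tau)$ such that, for almost every $\tau$,

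$$\dot Q_{i,a}=\sum_{a_{-i}}m_i(\tau;a,a_{-i})\big(\pi_i(a,a_{-i})-Q_{i,a}\big).\tag{11}$$

Here $m/K\le m_i\le m$, all these functions are measurable, and $m(\tau;\cdot)$ is a probability distribution on the profiles in which each player uses a strategy with her highest assessment. Arbitrary correlation among tied strategies is allowed.

**Lemma 6.** *There is $T\ge1$ such that every ideal path from $\mathcal C_j$ has the following properties. Player $Z$ stays within $0.1$ of $(-1,0)$, and every point of the box within $\zeta/2$ of $Q(T)$ belongs to $\mathcal A_{j'}$.*

*Proof.* Assessments of unplayed strategies do not move. Player $Z$ therefore plays $t$ forever. Player $B_{j'}$ has $Q_s\ge-0.1$ throughout, so she plays $s$ forever. Hence $V_j$ plays $s$ forever, her $Q_s$ tends to 1, and her $Q_t$ is unchanged.

*Player $B_j$.* She faces the constant payoffs $-(d_s,d_t,d_u)=(0,-1,-2)$. Her highest assessment $q$ is positive and nonincreasing, and $Q_a=\min\{Q_a(0),q\}$ for each $a$.

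Let $y(a)$ and $\nu(a)$ be the marginals of $m_{B_j}$ and $m_{V_{j'}}$ on her strategy. Almost everywhere, every strategy at level $q$ satisfies $-\dot q=y(a)(q+d_a)$. Therefore

$$y(s)\ge\frac1{3K},\qquad\frac q{3K}\le-\dot q\le q,\qquad\frac{y(a)}K\le\nu(a)\le Ky(a).$$

While $q\ge1/2$, each strategy at level $q$ has $\nu(a)\ge\kappa$. Once all three strategies are at level $q$,

$$\nu(t)\le2K^2\nu(u),\qquad\nu(u)\le Kq.\tag{12}$$

Strategy $t$ is tied with $s$ for time at least $\log(1.9/1.1)>1/2$ before $u$ joins them. After $u$ joins, $q\ge1/2$ for time at least $\log1.8>1/2$.

*Player $V_{j'}$ before $u$ joins.* For the rest of the proof, $Q_s$ and $Q_t$ are her assessments. We always have $Q_s\le1.1$ and $Q_t\ge-L$. Before $u$ joins, $v=\max\{Q_s,Q_t\}\le1.1$. While $B_j$'s strategies $s$ and $t$ are tied and $v\ge-2$,

$$\dot Q_s+\dot Q_t\le3-\kappa(L-2)=-14.$$

The left side equals $\dot v$ or $2\dot v$ almost everywhere, so $\dot v\le-7$. Hence $v\le-2$ when $u$ joins.

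*Player $V_{j'}$ after $u$ joins.* Put $D=Q_t-Q_s$, which starts at $-L$ or above. While $D\le0$ and $q\ge1/2$, both assessments lie in $[-L,1.1]$. A profile containing $u$ then raises $D$ at rate at least $M-L$, whichever strategy she uses. Any other profile lowers it at rate at most $L+2$. Thus

$$\dot D\ge\kappa(M-L)-(L+2)=2L(L+1),\qquad\dot Q_s\le L+1.$$

So $D$ can remain nonpositive for time at most $1/(2L+2)$, during which $Q_s$ rises by at most $1/2$. There is therefore a time, within $1/2$ of $u$ joining, at which $D>0$ and $Q_s\le-5/4$.

From then on, while $D>0$, the assessment $Q_s$ is constant and

$$\dot Q_t=-\big(\nu(s)+\nu(t)+\nu(u)\big)Q_t+\big(M\nu(u)-L\nu(t)\big).$$

By (12) and $M\ge2K^2L$, the last bracket lies in $[0,MKq]$. Hence $Q_t$ increases whenever it is negative, and $D>0$ forever. Also $Q_t\to0$.

Finally, since $V_{j'}$ now plays $t$ forever, $Q_{B_{j'},s}\to3$. All assessments of $B_j$ tend to 0. These limits are approached at exponential rates that are uniform over ideal paths from $\mathcal C_j$. A sufficiently large $T$ has the required property. □

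It remains to compare the process with ideal paths. Let period $n$ occupy a time interval of length $\lambda_n$, and interpolate the assessments linearly. We claim that, for small $\delta$, every sequence of play that starts in $\mathcal C_j$, has $\lambda_n\le\delta$ and satisfies (8) for (E1) stays within $\zeta/4$ of an ideal path from $\mathcal C_j$ on $[0,T]$.

Suppose not, and take counterexamples with $\delta\to0$. Let $m$ be the point mass on the current profile, and let $m_i=(\lambda_{n,i}/\lambda_n)m$. Along a subsequence, the assessments converge uniformly, and $m$ and the $m_i$ converge in the weak-$*$ topology. The integral form of (11) passes to the limit.

If a strategy is strictly below the highest assessment at some time in the limit, then playing it near that time is a mistake for small $\delta$. The total mass of mistakes tends to zero. So the limit is an ideal path, which is a contradiction.

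By Lemma 6, the process therefore moves from $\mathcal C_j$ into $\mathcal A_{j'}$, with $Z$ within $0.2$ of $(-1,0)$ on the way. Alternating this with Lemma 5, player $Z$ remains within $0.3$ of $(-1,0)$ forever. Since her precision diverges, $x_{n,Z,t}\to1$. □

## Appendix C Proof of Proposition 4

Assessments are bounded. By (S1) and the independence of choices, the martingales

$$\sum_n\lambda_{n,i}\gamma_{n,i,a}\big(\pi_i(a,a_{n,-i})-\pi_i(a,x_{n,-i})\big)\quad\text{and}\quad\sum_n\lambda_{n,i}\big(\mathbb 1\{a_{n,i}=a\}-x_{n,i,a}\big)$$

are bounded in $L^2$, and so converge almost surely. Fix a history on which they all converge.

Let $i$ own $J_k=[m_k,m_{k+1})$, and put $U_{k,a}=\pi_i(a,x_{m_k,-i})$. By (S1) and (S3), her opponents' choice probabilities vary by $o(1)$ on $J_k$. Expanding (2) gives, uniformly for $m_k\le n\le m_{k+1}$,

$$Q_{n,i,a}-U_{k,a}=\Big(\prod_{m_k\le l<n}(1-\lambda_{l,i}\gamma_{l,i,a})\Big)(Q_{m_k,i,a}-U_{k,a})+o(1).\tag{13}$$

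Indeed, the increments of the first martingale enter with monotone coefficients in $[0,1]$, so their contribution vanishes by summation by parts.

Boundedness gives $x_{n,i,a}\ge e^{-c\sigma_{n,i}}/|S_i|$ for some $c$. By (S2) and the convergence of the second martingale, the product in (13) tends to zero at $n=m_{k+1}$. So player $i$ ends her interval with assessments $U_k+o(1)$. By (S3), she keeps them, up to $o(1)$, until her next interval.

We claim that, for each $l$, every player's probability of choosing outside $S^l$ tends to zero along the periods that she does not own. This is trivial for $l=0$. If it holds for $l$, then $x_{m_k,-i}$ is asymptotically supported on $S^l_{-i}$. Each strategy removed in the next round is then eventually a fixed distance below the largest entry of $U_k$. Since precisions diverge, the claim follows for $l+1$.

Consequently, $U_k\to\pi_i(\cdot,s^*_{-i})$ along player $i$'s intervals, and her assessments at the start of these intervals have the same limit. By (13), so do her assessments within them. Since $s^*$ is a strict equilibrium, $x_n\to s^*$.

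It remains to construct the schedule. Put $R_1=1$ and $R_k=e^{2k^2}$ for $k\ge2$. Choose $w_k\in(0,e^{-k^3}]$ successively, so small that

- $w_k\le w_{k-1}/R_{k-1}$ for $k\ge2$, and
- $K_n\ge R_{k+1}$ whenever $n\ge e^{k^2}/w_k$.

Let $J_k$ contain $\lceil e^{k^2}/w_k\rceil$ periods. On $J_k$, give every player precision $k$, give the owner weight $w_k$, and give the others weight $w_k/R_k$.

This schedule is monotone, and $\mathcal H_n=R_k\le K_n$ on $J_k$. The sums in (S2) are at least $e^{k^2-ck}$. Those in (S3) are at most $2ke^{-k^2}$ for $k\ge2$. Each player's squared weights sum to at most $2e^{k^2-k^3}$ on $J_k$. Hence the schedule is staggered. □
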